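\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A three-quarters law for linear constraints]{A three-quarters law for tests of linear constraints, with application to marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{chi-square divergence, linear constraints, minimax testing, Hellinger distance, marginal distributions, sieves}
\subjclass{62G10, 62C20, 62H17}

\begin{abstract}
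The chi-square approximation suggests that $n\geq k$ observations distinguish a hypothesis made of $k$ linear constraints from all alternatives at squared Hellinger distance of order $\sqrt{k}/n$. We show that for every sign-symmetric system of constraints on a table of polynomial size the minimax order is $k^{3/4}/n$, up to a factor $\sqrt{\log k}$. This exponent was known for the two-sample problem. The rate $k^{3/4}/n$ is attained by a regularized dual $\chi^2$ statistic for all bounded constraints which are stable in total variation, with no assumption on the distribution of the data.

As an application we find the minimax rate for testing uniformity of the marginals under an unknown copula, for every sample size, every number of cells and every lower bound $\alpha\leq1/2$ on the density. With $m\leq n$ cells per coordinate, the classical rate holds exactly when $\alpha$ is at least of order $m/n$.
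\end{abstract}
\maketitle

\section{Introduction}

Since Neyman \cite{Ney}, the minimum $\chi^2$ method has been a standard way to test a linear hypothesis on a distribution, and the difficulty of the problem has been measured by the number of degrees of freedom. This paper studies how many observations such a hypothesis requires when nothing else is known about the distribution. We begin with the notation.

Let $M_1$ be the set of probability measures on a measurable space $\X$, and write $Pg$ for $\int g\,dP$. Let $f:\X\to\R^k$ be bounded and measurable, with linearly independent components, and let
\begin{equation}\label{omega}
\Omega=\{Q\in M_1:\ Qf=0\},
\end{equation}
which is assumed to be nonempty. We test $H_0:P\in\Omega$ from an i.i.d.\ sample $X_1,\dots,X_n$ with law $P$. Put
\[
H^2(Q,P)=\int\bigl(\sqrt{dQ}-\sqrt{dP}\bigr)^2,\qquad H^2(\Omega,P)=\inf_{Q\in\Omega}H^2(Q,P).
\]
This is the natural scale, since two given laws can be told apart exactly when $nH^2$ is large. The \emph{separation rate} $\rho_n(\Omega)\leq2$ is the infimum of those $\rho>0$ for which some test rejects with probability at most $1/4$ on $\Omega$, and with probability at least $3/4$ whenever $H^2(\Omega,P)\geq\rho$.

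Near a fixed regular element of $\Omega$, the minimum $\chi^2$ statistic is asymptotically noncentral chi-square with $k$ degrees of freedom. This suggests that $\rho_n(\Omega)$ has order $\sqrt k/n$, as it does for the hypothesis that $P$ is uniform on $k+1$ cells; see \cite{Pan,DKW}. Broniatowski and Leorato \cite{BL} let $k$ grow with $n$. Using a dual form of the $\chi^2$, they proved asymptotic normality under $H_0$, with conditions on the smallest eigenvalue of the covariance matrix of $f$. For a test of marginal distributions they required $k^7=o(n)$, or $k^3\log^2n=o(n)$ in the plane. They also required a density bounded from below, and remarked that their approach appeared to need it. Related limit theorems for empirical likelihood, also under regularity conditions on $P$ and restrictions on $k$, are in \cite{DIN,HMV,CPQ,PS}. These results do not determine $\rho_n(\Omega)$.

For a single constraint on a mean, the role of $H^2(\Omega,P)$ is studied by Zhu and Duchi \cite{ZD}. The closest earlier work concerns the equality of two unknown distributions on $k$ cells. Diakonikolas and Kane \cite{DK}, and then Daskalakis, Kamath and Wright \cite{DKW}, who removed the logarithmic factors from the upper bound, showed that its separation rate has the order
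\begin{equation}\label{psi}
\psi_n(k)=\min\Bigl\{1,\ \frac{k^{1/2}(k\wedge n)^{1/4}}{n}\Bigr\}.
\end{equation}
This is $k^{3/4}/n$ for $n\geq k$. Their tests work cell by cell, which is possible because each observation enters only one constraint.

Our main result is that \eqref{psi} is a general law. Call the constraints \emph{symmetric} if $f(\X)=-f(\X)$. This is a property of the range of $f$; no symmetry of $P$ is assumed. It holds for marginal homogeneity in a square table, for the equality of $k$ given moments in paired data, and for the orthogonality of a residual in $[-1,1]$ to $k$ bounded instruments. We prove that \emph{every} symmetric system with $k\geq2$ satisfies
\begin{equation}\label{main}
\frac{c\,\psi_n(k)}{\sqrt{\log(2N/k)}}\ \leq\ \rho_n(\Omega)\ \leq\ C\,\psi_n(k)
\end{equation}
with absolute constants (Theorem \ref{th:sym}). Here $N$ is the least cardinality of a set $\X_0\subset\X$ such that
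\begin{equation}\label{norming}
\|\theta'f\|_\infty\leq2\max_{x\in\X_0}|\theta'f(x)|\qquad\text{for all }\theta\in\R^k.
\end{equation}
One always has $k\leq N<\infty$, and for a table $N$ is at most the number of cells. For marginal homogeneity and for trigonometric instruments $N=O(k)$, so that \eqref{main} gives the exact order. Both bounds in \eqref{main} are attained. It follows that, for $n\geq k$, a symmetric system can have the classical rate $\sqrt k/n$ only if $N\geq e^{c\sqrt k}$.

The upper bound needs only a stability property of $\Omega$, which is weaker than symmetry. Section 2 shows that under this property $H^2(\Omega,P)$ is equivalent to the dual $\chi^2$ of \cite{BL} restricted to bounded functions, and defines the test statistic. Regularized quadratic statistics are familiar from kernel testing \cite{HBM,HSL}, and so is the removal of their diagonal terms \cite{CQ,KR}. Here the ridge is shaped by the John ellipsoid of $f(\X)$ and has the weight of a single observation. At this scale the regularized sample covariance need not be close to its expectation, so we use exchangeability instead of concentration.

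Section 3 proves \eqref{main}. The lower bound comes from finding a copy of the two-sample problem inside any symmetric system. We also show that without stability the rate can be of order at least $k/n$.

Section 4 returns to the marginal problem of \cite{BL}, with $m$ cells in each coordinate and a density at least $\alpha$. For $n\geq m$ the rate is
\[
\frac1n\Bigl(m^{1/2}+\min\Bigl\{m^{3/4},\frac{m^{3/2}}{n\alpha}\Bigr\}\Bigr).
\]
Thus a valid and consistent test needs no lower bound on the density, whereas the classical rate needs $\alpha$ to be at least of order $m/n$, whatever test is used. For the sieve with infinitely many constraints, the usual rate $n^{-4s/(4s+1)}$ becomes $n^{-8s/(8s+3)}$.

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise, and $\asymp$ is equality up to such constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|P-Q\|=\int|dP-dQ|$.

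\section{The definition of the test statistic}

\subsection{A bounded version of the dual $\chi^2$}

Let
\[
\F=\{g=\theta'f:\ \theta\in\R^k,\ \|g\|_\infty\leq1\},
\]
a compact convex symmetric class. Since $Qg=0$ for $Q\in\Omega$, the dual representation of \cite[Section 2.2]{BL}, restricted to $\F$, reads
\begin{equation}\label{dual}
\chi^2_\F=\chi^2_\F(\Omega,P)=\max_{g\in\F}\Bigl(Pg-\frac14Pg^2\Bigr).
\end{equation}
Let $g_*$ be a maximizer and let $R=(1-g_*/2)P$, a positive measure. The first order condition is $R(g-g_*)\leq0$ for all $g\in\F$. Hence
\begin{equation}\label{foc}
s_*:=Rg_*=\max_{g\in\F}Rg\geq0,\qquad \chi^2_\F=s_*+\frac14Pg_*^2 .
\end{equation}
From \eqref{dual} and \eqref{foc},
\begin{equation}\label{gstar}
Pg_*\geq\chi^2_\F,\qquad Pg_*^2\leq4\chi^2_\F .
\end{equation}

\begin{defn}
Let $\kappa\geq1$. The set $\Omega$ is \emph{$\kappa$-stable} if for every $P\in M_1$
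\[
\inf_{Q\in\Omega}\|P-Q\|\leq\kappa\max_{g\in\F}Pg .
\]
\end{defn}

In words, a law which nearly satisfies the constraints is close to one which satisfies them exactly.

\begin{lem}\label{lem:stable}
\begin{enumerate}
\item[(i)] Symmetric constraints are $2$-stable.
\item[(ii)] Let $\X$ be a product of $d$ spaces, each with a finite partition into nonempty cells. If $\Omega$ prescribes the probabilities of these cells under the $d$ marginals, then $\Omega$ is $2d$-stable.
\end{enumerate}
\end{lem}

\begin{proof}
Put $s=\max_\F Pg$.

(i) The convex hull $K$ of $f(\X)$ is symmetric and has $0$ in its interior. By the bipolar theorem, $s$ is the gauge of $Pf$ with respect to $K$. For $s'>s$ we thus have $-Pf/s'\in K$, so that $-Pf/s'=\pi f$ for a finitely supported $\pi\in M_1$. The law $Q=(P+s'\pi)/(1+s')$ is in $\Omega$, and $\|P-Q\|\leq2s'$.

(ii) Let $\mu_j$ be the prescribed law of the cell of the $j$th coordinate. For a union $B$ of cells, $1\{x_j\in B\}-\mu_j(B)$ belongs to $\F$. Hence $P(x_j\in B)-\mu_j(B)\leq s$ for all such $B$. By maximal coupling, the $j$th coordinate can be given the prescribed cell probabilities by altering it with probability at most $s$. Doing so for each $j$ yields $Q\in\Omega$ with $\|P-Q\|\leq2ds$.
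\end{proof}

\begin{prop}\label{prop:equiv}
For all $P$ we have $\chi^2_\F(\Omega,P)\leq5H^2(\Omega,P)$. If $\Omega$ is $\kappa$-stable, then also $H^2(\Omega,P)\leq4\kappa\,\chi^2_\F(\Omega,P)$.
\end{prop}

\begin{proof}
Let $Q\in\Omega$ and $g\in\F$, let $p,q$ be densities of $P,Q$, and put $H=H(Q,P)$. Then
\begin{align*}
Pg=\int g(p-q)&=2\int g\sqrt p\,(\sqrt p-\sqrt q)-\int g(\sqrt p-\sqrt q)^2\\
&\leq2H\sqrt{Pg^2}+H^2\leq\frac14Pg^2+5H^2 ,
\end{align*}
which is the first claim.

Let $z>0$ be the mass of $R$, and fix $\delta>0$. Stability applied to $R/z$, together with \eqref{foc}, gives $Q\in\Omega$ with $H^2(zQ,R)\leq\|zQ-R\|\leq\kappa s_*+\delta$. Since $|1-\sqrt{1-u}|\leq|u|$ for $u\leq1$, we have $H^2(R,P)\leq Pg_*^2/4$. Therefore
\[
H^2(zQ,P)\leq2(\kappa s_*+\delta)+\frac12Pg_*^2\leq2\kappa\chi^2_\F+2\delta .
\]
Finally, with $a=\int\sqrt{pq}\in[0,1]$,
\[
H^2(zQ,P)=1+z-2a\sqrt z\geq1-a^2\geq1-a=\frac12H^2(Q,P).\qedhere
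\]
\end{proof}

\subsection{The statistic $T_n$}

An invertible linear transformation of $f$ changes neither $\Omega$ nor $\F$. We choose one for which
\begin{equation}\label{john}
|f(x)|\leq1\quad(x\in\X),\qquad |\theta|\leq r\|\theta'f\|_\infty\quad(\theta\in\R^k).
\end{equation}
This is always possible with $r=\sqrt k$. Indeed, by John's theorem \cite{John}, a linear image of the closed convex hull of $\pm f(\X)$ lies between the centered balls of radii $k^{-1/2}$ and $1$.

Let $n\geq3$, $\ell=\lfloor n/3\rfloor$, $\nu=k\wedge\ell$ and $Y_i=f(X_i)$. Define
\[
A=\Bigl(I+\sum_{i\leq\ell}Y_iY_i'\Bigr)^{-1},\qquad S_1=\sum_{\ell<i\leq2\ell}Y_i,\qquad S_2=\sum_{2\ell<i\leq3\ell}Y_i,
\]
and
\begin{equation}\label{T}
T_n=S_1'AS_2 .
\end{equation}
The vector $2AS_1$ maximizes an empirical version of the criterion in \eqref{dual}, with the constraint $g\in\F$ replaced by a quadratic penalty. The last third of the sample evaluates the resulting function.

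Put $b=\ell Pf$, $\Sigma=P(ff')$ and $M=\ell A^{1/2}\Sigma A^{1/2}$. Write $S_j=b+Z_j$, and let $V\preceq\ell\Sigma$ be the covariance matrix of $Z_j$. Given $A$, the terms $b'AZ_1$, $b'AZ_2$ and $Z_1'AZ_2$ are centered and uncorrelated. Hence
\begin{equation}\label{moments}
\begin{aligned}
E(T_n\mid A)&=u:=b'Ab,\\
\operatorname{Var}(T_n\mid A)&=\tr(AVAV)+2b'AVAb\leq\|M\|_F^2+2u\|M\|_F .
\end{aligned}
\end{equation}

The next bound takes the place of all eigenvalue conditions. Its proof is a two-observation version of the leave-one-out argument used for ridge regression in \cite{MR}.

\begin{lem}\label{lem:two}
For every $P\in M_1$, $E\|M\|_F^2\leq16\nu$.
\end{lem}

\begin{proof}
Let $G$ be the $2\times2$ matrix with entries $G_{ij}=Y_{\ell+i}'AY_{\ell+j}$. By independence, $E\|M\|_F^2=\ell^2EG_{12}^2$.

Let $W$ have rows $Y_1',\dots,Y_{\ell+2}'$, and put $\Pi=W(I+W'W)^{-1}W'$. The eigenvalues of $\Pi$ lie in $[0,1]$, so $\|\Pi\|_F^2\leq k\wedge(\ell+2)$. By exchangeability of the rows,
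\[
E\,\Pi_{\ell+1,\ell+2}^2\leq\frac{k\wedge(\ell+2)}{(\ell+1)(\ell+2)}\leq\frac{\nu}{\ell^2}.
\]
By the Woodbury identity, the last $2\times2$ diagonal block of $\Pi$ is
\[
G-G(I+G)^{-1}G=I-(I+G)^{-1}.
\]
Thus $\Pi_{\ell+1,\ell+2}=G_{12}/\det(I+G)$. Since $A\preceq I$ and $|Y_i|\leq1$, we have $\det(I+G)\leq(1+G_{11})(1+G_{22})\leq4$. So $G_{12}^2\leq16\,\Pi_{\ell+1,\ell+2}^2$, and the lemma follows.
\end{proof}

\section{Separation rates for a set of linear constraints}

\subsection{Level and power}

Define
\[
\Gamma(P)=\max_{\theta\neq0}\frac{(\theta'b)^2}{|\theta|^2+\ell\,\theta'\Sigma\theta}=b'(I+\ell\Sigma)^{-1}b .
\]

\begin{thm}\label{th:upper}
Assume \eqref{john}. Let $0<\eta<1$, and reject $H_0$ when $T_n>4\sqrt{\nu/\eta}$.
\begin{enumerate}
\item[(i)] For every $P\in\Omega$ the probability of rejection is at most $\eta$.
\item[(ii)] It is at least $1-\eta$ if $\Gamma(P)\geq750\,\eta^{-5/2}\sqrt\nu$.
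\item[(iii)] The condition in (ii) holds if $n\chi^2_\F(\Omega,P)\geq C_\eta(\nu^{1/2}+r\nu^{1/4})$, where $C_\eta$ depends only on $\eta$.
\item[(iv)] If $\Omega$ is $\kappa$-stable, then for all $n\geq1$
\begin{equation}\label{upper}
\rho_n(\Omega)\leq C\kappa\,\frac{(k\wedge n)^{1/2}+r(k\wedge n)^{1/4}}{n}.
\end{equation}
In particular $\rho_n(\Omega)\leq C\kappa\,\psi_n(k)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Here $b=0$, so $ET_n^2\leq16\nu$ by \eqref{moments} and Lemma \ref{lem:two}. Apply Markov's inequality.

(ii) Let $\theta$ attain the maximum in $\Gamma(P)$. By Cauchy--Schwarz, $u\geq(\theta'b)^2/\theta'A^{-1}\theta$, and $E\,\theta'A^{-1}\theta=|\theta|^2+\ell\theta'\Sigma\theta$. By Markov's inequality and Lemma \ref{lem:two}, with probability at least $1-2\eta/3$ we have both
\[
u\geq\eta\Gamma(P)/3\qquad\text{and}\qquad\|M\|_F\leq v:=\sqrt{48\nu/\eta}.
\]
On this event $u\geq36v/\eta$, because $108\sqrt{48}<750$. So $u/2$ exceeds the critical value. By \eqref{moments} and Chebyshev's inequality,
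\[
\Pr(T_n\leq u/2\mid A)\leq\frac{4(v^2+2uv)}{u^2}\leq\frac{12v}{u}\leq\frac\eta3 .
\]

(iii) Write $g_*=\theta_*'f$ and $D=\ell\chi^2_\F>0$. By \eqref{gstar},
\begin{equation}\label{gamma}
\Gamma(P)\geq\frac{D^2}{|\theta_*|^2+4D},
\end{equation}
and $|\theta_*|\leq r$ by \eqref{john}. Hence $\Gamma(P)\geq\min\{D^2/(2r^2),D/8\}$, which gives the claim.

(iv) For $n\geq3$, take $\eta=1/4$ and use Proposition \ref{prop:equiv}. For $n\leq2$, use $\rho_n\leq2$. The last assertion follows from the choice $r=\sqrt k$ and from $\rho_n\leq2$.
\end{proof}

\begin{rem}
Parts (i)--(iii) hold for arbitrary bounded constraints, with no relation between $k$ and $n$. If $\ell\Sigma\succeq I$, then $\Gamma(P)\geq\frac\ell2(Pf)'\Sigma^{-1}(Pf)$. So against such alternatives the same test works at the classical order $\sqrt k/n$.
\end{rem}

\subsection{Symmetric constraints}

\begin{thm}\label{th:sym}
For every symmetric system of $k\geq2$ constraints and every $n\geq1$,
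\[
\frac{c\,\psi_n(k)}{\sqrt{\log(2N/k)}}\leq\rho_n(\Omega)\leq C\psi_n(k).
\]
\end{thm}

The upper bound follows from Theorem \ref{th:upper} and Lemma \ref{lem:stable}. The lower bound needs a geometric lemma and a probabilistic one.

\subsubsection{Interpolation on many points}

Say that a finite set $\sigma\subset\X$ is \emph{$t$-shattered} if every function $\sigma\to[-t,t]$ is the restriction of some $g\in\F$. The next proof combines two known ideas: the Gaussian estimate for the volume of a body with few faces \cite{Glu,BP}, and the extraction of a cube from a coordinate projection \cite{Elt,RV}.

\begin{lem}\label{lem:shatter}
There is a $t$-shattered set of more than $k/2$ points, with $t=c/\sqrt{\log(2N/k)}$.
\end{lem}

\begin{proof}
Let $y_1,\dots,y_N$ be the values of $f$ on the set $\X_0$ in \eqref{norming}. They span $\R^k$. Choose coordinates in which the ellipsoid of least volume containing all $\pm y_l$ is the unit ball. John's theorem \cite{John} provides weights $w_l\geq0$ with $\sum w_ly_ly_l'=I$ and $\sum w_l=k$. By the Cauchy--Binet formula,
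\[
1=\sum_{|S|=k}\det(y_l:l\in S)^2\prod_{l\in S}w_l\leq\frac{k^k}{k!}\max_S\det(y_l:l\in S)^2 .
\]
After renumbering, $|\det(y_1,\dots,y_k)|\geq e^{-k/2}$.

Put $s=\sqrt{2\log(2N/k)}>1$ and
\[
B=\{\theta:\ |\theta'y_l|\leq1\text{ for }l\leq k,\quad|\theta'y_l|\leq s\text{ for }l>k\}.
\]
By \v Sid\'ak's inequality \cite{Sid}, the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $|y_l|\leq1$, the Gaussian measure of $B$ is at least
\[
2^{-k}(1-e^{-s^2/2})^N=2^{-k}\Bigl(1-\frac k{2N}\Bigr)^N\geq4^{-k}.
\]
Hence $\vol B\geq(2\pi)^{k/2}4^{-k}$. The image $L$ of $B$ under $\theta\mapsto(\theta'y_l)_{l\leq k}$ is therefore a symmetric compact convex subset of $[-1,1]^k$ with $\vol L\geq4^{-k}$.

Let $\tau=2^{-10}$. For a compact convex set $K$, let $p_iK$ be its projection along the $i$th coordinate vector $e_i$, and let $q_iK=\{v:v+[-\tau,\tau]e_i\subset K\}$. Integrating over lines parallel to $e_i$ gives
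\[
\vol K\leq2\tau\vol(p_iK)+\vol(q_iK).
\]
Each volume is taken in the corresponding coordinate space, and in dimension zero a point has volume one. Apply this inequality for $i=1,\dots,k$ in turn. We obtain
\[
\vol L\leq\sum_{\sigma\subset\{1,\dots,k\}}(2\tau)^{k-|\sigma|}\vol L_\sigma ,
\]
where $L_\sigma\subset\R^\sigma$ results from using $q_i$ for $i\in\sigma$ and $p_i$ otherwise. By induction on the steps, $L_\sigma+[-\tau,\tau]^\sigma$ is contained in the projection of $L$ on $\R^\sigma$. In particular $\vol L_\sigma\leq2^{|\sigma|}$.

If $L_\sigma$ were empty whenever $|\sigma|>k/2$, we would get $\vol L\leq4^k\tau^{k/2}=8^{-k}$, a contradiction. So for some $\sigma$ with $|\sigma|>k/2$ the projection of $L$ contains a translate of $[-\tau,\tau]^\sigma$. Being symmetric and convex, it contains the cube itself. By \eqref{norming}, $\theta'f/(2s)\in\F$ for $\theta\in B$. The lemma follows with $t=\tau/(2s)$.
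\end{proof}

\subsubsection{Two priors}

We hide light unbalanced cells among heavy balanced ones, as is done in the two-sample lower bound of \cite{DK}. We add a third cell, which in Section 4 will keep the marginals uniform under $H_0$. Let
\begin{equation}\label{param}
\begin{gathered}
J\geq1,\qquad0<a\leq1,\qquad w\geq2a,\qquad0<\beta\leq1/20,\\
0<\eps\leq\min\bigl\{a,\ 10^{-2}a^{1/2}(\beta/J)^{1/4}\bigr\}.
\end{gathered}
\end{equation}
Draw independent triples $(\lambda_i^+,\lambda_i^-,\lambda_i^0)$, $1\leq i\leq J$, as follows. With probability $\beta$ the index $i$ is \emph{heavy}, and the triple is $(a,a,2w-2a)$. Otherwise $i$ is \emph{light}, $\lambda_i^0=2w-2\eps$, and
\begin{itemize}
\item under prior $0$, $(\lambda_i^+,\lambda_i^-)=(\eps,\eps)$;
\item under prior $1$, $(\lambda_i^+,\lambda_i^-)$ is $(2\eps,0)$ or $(0,2\eps)$, with equal probabilities.
\end{itemize}
By Markov's inequality, the event $\mathcal E$ that at most $10\beta J\leq J/2$ indices are heavy has probability at least $9/10$. Given a finite measure $\Lambda_*$ and measures $R_i^+,R_i^-,R_i^0$, each of mass $0$ or $1$, put
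\begin{equation}\label{Lambda}
\Lambda=\Lambda_*+\sum_{i=1}^J(\lambda_i^+R_i^++\lambda_i^-R_i^-+\lambda_i^0R_i^0),\qquad P_\Lambda=\Lambda/\Lambda(\X).
\end{equation}

\begin{lem}\label{lem:priors}
Assume \eqref{param}, and suppose that $\Lambda(\X)\geq25n$ always. No test based on $n$ observations from $P_\Lambda$ has rejection probability at most $1/4$ for all $\Lambda$ drawn from prior $0$, and at least $3/4$ for all $\Lambda$ drawn from prior $1$ on $\mathcal E$.
\end{lem}

\begin{proof}
Let $\pi_\lambda$ be the Poisson law with mean $\lambda$. Let $p_0,p_1$ be the laws, under the two priors, of three conditionally independent Poisson counts with means $(\lambda_1^+,\lambda_1^-,\lambda_1^0)$. Then $p_1(i,j,l)=p_0(i,j,l)$ if $i+j\leq1$, and in all cases
\begin{align*}
|p_1-p_0|(i,j,l)&\leq\frac{(2\eps)^{i+j}}{i!\,j!}\pi_{2w-2\eps}(l),\\
p_0(i,j,l)&\geq\beta e^{-2a}\frac{a^{i+j}}{i!\,j!}\pi_{2w-2a}(l).
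\end{align*}
We have $\sum_l\pi_x(l)^2/\pi_y(l)=e^{(x-y)^2/y}$, which is at most $e^{2a}$ for $x=2w-2\eps$ and $y=2w-2a$. With $z=8\eps^2/a\leq8$ it follows that
\[
\chi^2(p_1,p_0):=\sum\frac{(p_1-p_0)^2}{p_0}\leq\frac{e^4}{\beta}(e^z-1-z)\leq\frac{e^{12}\eps^4}{\beta a^2}\leq\frac1{500J}.
\]
Therefore $\|p_1^{\otimes J}-p_0^{\otimes J}\|\leq(e^{1/500}-1)^{1/2}<1/20$.

A Poisson process with intensity $\Lambda$ can be generated from the $3J$ counts without knowing $\Lambda$. By Chebyshev's inequality it has at least $n$ points with probability at least $19/20$. On that event, $n$ of its points taken in random order form a sample from $P_\Lambda$. Apply the test to this sample, and accept if there are fewer than $n$ points. The average rejection probability would be at most $1/4$ under prior $0$ and at least $\frac9{10}\cdot\frac{19}{20}\cdot\frac34>\frac12$ under prior $1$. This contradicts the bound on $\|p_1^{\otimes J}-p_0^{\otimes J}\|$.
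\end{proof}

\subsubsection{The lower bound}

\begin{prop}\label{prop:lower}
If the constraints are symmetric and some set of $J+1\geq2$ points is $t$-shattered, then $\rho_n(\Omega)\geq c\,t\,\psi_n(J)$.
\end{prop}

\begin{proof}
Let $x_0,\dots,x_J$ be these points, and choose $\bar x_i$ with $f(\bar x_i)=-f(x_i)$. In \eqref{param} take
\[
a=1,\quad w=2,\quad\beta=\frac{J\wedge n}{20J},\quad\eps=\min\Bigl\{10^{-2}(\beta/J)^{1/4},\frac nJ\Bigr\},
\]
so that $J\eps/n\geq c\psi_n(J)$. In \eqref{Lambda} take
\[
\Lambda_*=13n(\delta_{x_0}+\delta_{\bar x_0}),\qquad R_i^+=\delta_{x_i},\qquad R_i^-=\delta_{\bar x_i},\qquad R_i^0=0 .
\]
Under prior $0$, $P_\Lambda\in\Omega$.

Under prior $1$ and on $\mathcal E$, at least $J/2$ indices are light and $\Lambda(\X)\leq26n+n+2n=29n$. Choose $g\in\F$ which vanishes at $x_0$ and at the heavy $x_i$, and equals $t\operatorname{sign}(\lambda_i^+-\lambda_i^-)$ at the light $x_i$. Since $g(\bar x_i)=-g(x_i)$, the function $g$ equals $t$ on the light atoms of $\Lambda$ and $0$ on its other atoms. As $t\leq1$, Proposition \ref{prop:equiv} gives
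\[
5H^2(\Omega,P_\Lambda)\geq P_\Lambda g-\frac14P_\Lambda g^2\geq\frac{3t}4\cdot\frac{J\eps}{29n}.
\]
Now apply Lemma \ref{lem:priors}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sym}]
Only the lower bound remains. By Lemma \ref{lem:shatter}, Proposition \ref{prop:lower} applies with $J=\lfloor k/2\rfloor\geq k/3$ and $t=c/\sqrt{\log(2N/k)}$. Moreover $\psi_n(J)\geq\psi_n(k)/3$.
\end{proof}

\begin{ex}
For marginal homogeneity in an $m\times m$ table, $m\geq3$, the functions $\theta'f$ are the differences $h(x_1)-h(x_2)$. The cells $(i,1)$, $i\geq2$, satisfy \eqref{norming}. Thus $N=k=m-1$ and $\rho_n\asymp\psi_n(m)$.

Consider next the conditions $E[Y\phi(Z)]=0$, where $Y\in[-1,1]$, $Z$ lies on the circle, and $\phi$ runs over the trigonometric polynomials of degree at most $q\geq1$. Here $k=2q+1$. By Bernstein's inequality a grid of step at most $1/q$ satisfies \eqref{norming}. So $N\leq4k$ and $\rho_n\asymp\psi_n(k)$.
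\end{ex}

\begin{ex}
The logarithm in Theorem \ref{th:sym} cannot be removed. Let $k=hj$ with $j\leq\sqrt k$, and let $n\geq k$. Let $\X$ be the union of the unit spheres of $h$ mutually orthogonal $j$-dimensional subspaces of $\R^k$, and let $f(x)=x$. Then \eqref{john} holds with $r=\sqrt h$. Taking a $1/2$-net of each sphere gives $N\leq h5^j$. By \eqref{upper} and Theorem \ref{th:sym},
\[
\rho_n(\Omega)\asymp\frac{k^{3/4}}{n\sqrt j}\asymp\frac{\psi_n(k)}{\sqrt{\log(2N/k)}}.
\]
\end{ex}

\subsection{Constraints which are not stable}

The factor $\kappa$ cannot be omitted from Theorem \ref{th:upper}(iv). Points where $f$ is very large turn equality constraints into inequalities, and convex hypotheses can be hard to test; compare \cite{BCG} for the Gaussian sequence model.

\begin{prop}
For all sufficiently large $k$ and all $n\geq1$ there is a system of $k$ constraints on a finite set with $\rho_n(\Omega)\geq c\min\{1,k/n\}$.
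\end{prop}

\begin{proof}
Put $h=k-1$ and $\gamma=\min\{1,\sqrt{h/(32n)}\}$. By greedy selection and Hoeffding's inequality, there is $\mathcal C\subset\{-1,1\}^h$ of even size $2L\geq e^{h/8}-1$ such that $u'v\leq h/2$ for distinct $u,v\in\mathcal C$. On $\X_1=\{\pm e_1,\dots,\pm e_h\}$ define $P_u(\pm e_i)=(1\pm\gamma u_i)/(2h)$. This law has mean $\gamma u/h$. The density of $P_u^{\otimes n}$ with respect to the uniform law has squared $L_2$ norm $(1+\gamma^2)^n\leq e^{h/32}$.

Split $\mathcal C$ into pairs. Independently for each pair, put one member, chosen at random, in $\mathcal C_0$ and the other in $\mathcal C_1$. Let $\bar P_j$ be the average of $P_u^{\otimes n}$ over $\mathcal C_j$. By Cauchy--Schwarz and the orthogonality of random signs, $E\|\bar P_0-\bar P_1\|^2\leq2e^{h/32}/L$. For large $h$ we can therefore fix a splitting with $\|\bar P_0-\bar P_1\|\leq1/10$.

Let $\X$ consist of $\X_1$ and of new points $z_u$, $u\in\mathcal C_0$. Put $f(x)=(x,1)$ on $\X_1$ and $f(z_u)=-20n(\gamma u/h,1)$. For $u\in\mathcal C_0$ the law $Q_u=(20nP_u+\delta_{z_u})/(20n+1)$ is in $\Omega$, and $\|Q_u^{\otimes n}-P_u^{\otimes n}\|\leq1/10$. Hence no test separates $\Omega$ from $\{P_v:v\in\mathcal C_1\}$ with errors at most $1/4$.

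For $v\in\mathcal C_1$, the function $g=(v,-\gamma/2)'f$ is nonnegative at every $z_u$. So $Q(g1_{\X_1})\leq0$ for all $Q\in\Omega$. On the other hand $P_vg=\gamma/2$, and $|g|\leq3/2$ on $\X_1$. Thus $\gamma/2\leq\frac32\|P_v-Q\|\leq3H(Q,P_v)$, which gives $H^2(\Omega,P_v)\geq\gamma^2/36$.
\end{proof}

\section{Application: marginal distributions under an unknown copula}

Let $\X=[0,1)^d$ with $d\geq2$, and let $U$ be the uniform law. As in \cite[Section 3.3]{BL}, a test of given continuous marginals reduces to a test of the set $\Omega_\infty$ of laws with uniform marginals. For $m\geq2$ put $I_i=[(i-1)/m,i/m)$. Let $\Omega_m\supset\Omega_\infty$ be the set of laws all of whose marginals give mass $1/m$ to each $I_i$. It is defined by $k=d(m-1)$ constraints. These are not symmetric for $m>2$, but they are $2d$-stable. In this section constants may depend on $d$.

\subsection{Finite number of cells}

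Let $\mathcal P_\alpha$ be the set of laws with a density at least $\alpha$. A fixed $\alpha>0$ is assumed in \cite{BL}, following Bickel, Ritov and Wellner \cite{BRW}. Define $\rho_n(m,\alpha)$ in the same way as $\rho_n(\Omega_m)$, with both error bounds required only for $P\in\mathcal P_\alpha$.

\begin{thm}\label{th:marg}
For all $n\geq1$, $m\geq2$ and $0\leq\alpha\leq1/2$,
\begin{equation}\label{marg}
\rho_n(m,\alpha)\asymp\min\Bigl\{1,\ \frac{m^{1/4}(m\wedge n)^{1/2}}{n},\ \frac{\sqrt m}{n}\max\Bigl(1,\frac{m\wedge n}{n\alpha}\Bigr)\Bigr\},
\end{equation}
where the last term is infinite for $\alpha=0$. The upper bound is attained by a test which does not depend on $\alpha$. Its level is valid on all of $\Omega_m$, and its power guarantee covers all $P\geq\alpha U$, with or without a density.
\end{thm}

\begin{proof}
\emph{Upper bound.} We may assume $n\geq\max(3,\sqrt m)$, since otherwise the right side of \eqref{marg} is of order one. Let $e(x)\in\R^{dm}$ have entries $1\{x_j\in I_i\}$, and let $f=(e-m^{-1}\mathbf 1)/\sqrt d$. It takes values in the $k$-dimensional space of vectors whose $d$ blocks each sum to zero, and $|f|\leq1$. For $\theta$ in that space,
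\begin{equation}\label{Uf}
U(\theta'f)^2=\frac{|\theta|^2}{dm}.
\end{equation}
So \eqref{john} holds with $r=\sqrt{dm}$. By Proposition \ref{prop:equiv} we may work with $\chi^2_\F$ in place of $H^2$.

Suppose $n\geq m$, and use $T_n$ with $\eta=1/4$. By Theorem \ref{th:upper}(iii), the power is at least $3/4$ if $n\chi^2_\F\geq Cm^{3/4}$. If $P\geq\alpha U$ with $\alpha>0$, then \eqref{gstar} and \eqref{Uf} give $|\theta_*|^2\leq4dm\chi^2_\F/\alpha$. By \eqref{gamma},
\[
\Gamma(P)\geq\frac{\ell\chi^2_\F}{4(1+dm/(\ell\alpha))}.
\]
So $n\chi^2_\F\geq C\sqrt m\,(1+m/(n\alpha))$ is also sufficient, by Theorem \ref{th:upper}(ii).

Suppose $n<m$. We use the Euclidean statistic $S_1'S_2$, as in \cite{CQ,KR}. Its mean is $u=|b|^2$. By Cauchy--Schwarz, $ee'\preceq d\operatorname{diag}(e)$, so that $V\preceq\ell\operatorname{diag}(Pe)$. Hence
\[
v:=\|V\|_F\leq\ell|Pe|\leq\sqrt d\,(\sqrt u+\ell/\sqrt m).
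\]
As in \eqref{moments}, the variance is at most $v^2+2uv$. Rejecting when $S_1'S_2>2\ell\sqrt{d/m}$ therefore has level at most $1/4$. If $u\geq C(1+\ell/\sqrt m)$, then $v\leq u/48$ and $u/2$ exceeds the critical value, so the power is at least $3/4$. Since $n\geq\sqrt m$, it suffices that $|Pf|^2\geq C/(n\sqrt m)$. By \eqref{dual} and \eqref{Uf},
\[
\chi^2_\F\leq\min\bigl\{\sqrt{dm}\,|Pf|,\ dm|Pf|^2/\alpha\bigr\}.
\]
The power is thus at least $3/4$ when $\chi^2_\F\geq C\min\{m^{1/4}/\sqrt n,\ \sqrt m/(n\alpha)\}$, as required.

\emph{First lower bound.} This is the classical construction \cite{IS,Pan}. Let $J=\lfloor m/2\rfloor$ and $\gamma=\frac12\min\{1,m^{1/4}/\sqrt n\}$. For independent random signs $\xi_i$ put
\[
g_\xi(x)=\gamma\sum_{i=1}^J\xi_i(1_{I_{2i-1}}-1_{I_{2i}})(x_1),\qquad P_\xi=(1+g_\xi)U\in\mathcal P_{1/2}.
\]
Taking $g=g_\xi$ in \eqref{dual} gives $\chi^2_\F\geq\gamma^2/2$. With $\tilde\xi$ an independent copy of $\xi$,
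\[
1+\chi^2(EP_\xi^{\otimes n},U^{\otimes n})=E\Bigl(1+\frac{2\gamma^2}m\sum_i\xi_i\tilde\xi_i\Bigr)^n\leq e^{n^2\gamma^4/m}\leq e^{1/16}.
\]
So no test separates $U$ from all $P_\xi$ with errors at most $1/4$, and
\begin{equation}\label{first}
\rho_n(m,\alpha)\geq c\min\{1,\sqrt m/n\}.
\end{equation}
This settles the case $n<\sqrt m$.

\emph{Second lower bound.} Let $n\geq\sqrt m$, and put $\delta_0=m^{1/4}(m\wedge n)^{1/2}/n$. Then $\sqrt m/n\leq\delta_0\leq1$. In \eqref{param} take
\[
J=\lfloor m/2\rfloor,\qquad a=\min\{1,n/m\},\qquad w=25(1-\alpha)n/m,\qquad\beta=1/20,
\]
and let $\eps$ be as large as allowed. Then $m\eps/n\asymp\delta_0$. Let $U_{i,j}$ be the uniform law on $I_i\times I_j\times[0,1)^{d-2}$. In \eqref{Lambda} take
\begin{gather*}
R_i^+=U_{2i-1,2i},\qquad R_i^-=U_{2i,2i-1},\qquad R_i^0=\tfrac12(U_{2i-1,2i-1}+U_{2i,2i}),\\
\Lambda_*=25n\alpha U+(m-2J)\,w\,U_{m,m}.
\end{gather*}
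Then $\Lambda(\X)=25n$ and $P_\Lambda\in\mathcal P_\alpha$ always. Under prior $0$ we have $\lambda_i^\pm+\lambda_i^0/2=w$ for every $i$, so $P_\Lambda\in\Omega_\infty$.

Consider prior $1$ on the event $\mathcal E$. Let $L\in[J/2,J]$ be the number of light indices, and put
\begin{equation}\label{delta}
\delta=\frac{2\eps L}{25n}\asymp\delta_0 .
\end{equation}
For light $i$, let $h$ equal $\operatorname{sign}(\lambda_i^+-\lambda_i^-)$ on $I_{2i-1}$ and the opposite sign on $I_{2i}$. Let $h=0$ elsewhere. For $0<t\leq1$ the function $g(x)=\frac t2(h(x_1)-h(x_2))$ is in $\F$, and $Ug=0$. It vanishes on the supports of all $U_{j,j}$, and on those of $R_i^\pm$ for heavy $i$. For light $i$ it equals $t$ on the support of the one of $R_i^\pm$ which has weight $2\eps$. Thus $P_\Lambda g=\delta t$ and $P_\Lambda g^2\leq(\delta+\alpha)t^2$. The choice $t=\delta/(\delta+\alpha)$ gives
\[
5H^2(\Omega_m,P_\Lambda)\geq\chi^2_\F\geq\frac{3\delta^2}{4(\delta+\alpha)}.
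\]
By Lemma \ref{lem:priors}, $\rho_n(m,\alpha)\geq c\min\{\delta_0,\delta_0^2/\alpha\}$. Since $\delta_0^2=\sqrt m\,(m\wedge n)/n^2$, this bound and \eqref{first} together give \eqref{marg}.
\end{proof}

\begin{rem}
Let $n\geq m\to\infty$. By \eqref{marg}, the rate is $\sqrt m/n$ if and only if $n\alpha/m$ stays away from zero, and it is $m^{3/4}/n$ as soon as $\alpha=O(m^{3/4}/n)$. The hard laws are those under which two coordinates almost always fall in the same cell, as with repeated measurements of one quantity. Lemma \ref{lem:stable}(ii) and Theorem \ref{th:upper} give the bound $Cm^{3/4}/n$ for arbitrary prescribed cell probabilities as well.
\end{rem}

\subsection{Infinite number of constraints, the rate of the sieve}

We now test $\Omega_\infty$ itself. A sieve method needs $H(\Omega_m,P)$ to approach $H(\Omega_\infty,P)$, and we classify the alternatives by the speed of this convergence:
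\[
\mathcal S_s=\bigl\{P:\ H(\Omega_\infty,P)\leq H(\Omega_m,P)+m^{-s}\ \text{ for }m=2,4,8,\dots\bigr\}.
\]
For a class $\mathcal S$, define $\rho_n(\Omega_\infty;\mathcal S)$ as before, with the level required on all of $\Omega_\infty$ and the power required only for $P\in\mathcal S$.

\begin{thm}
Fix $s\geq1/8$ and $0<\alpha\leq1/2$. As $n\to\infty$, with constants depending on $d$, $s$ and $\alpha$,
\[
\rho_n(\Omega_\infty;\mathcal S_s)\asymp n^{-8s/(8s+3)},\qquad\rho_n(\Omega_\infty;\mathcal S_s\cap\mathcal P_\alpha)\asymp n^{-4s/(4s+1)} .
\]
\end{thm}

\begin{proof}
Put $\omega=3/4$ for the first claim and $\omega=1/2$ for the second. Let $m$ be the largest power of two with $m^{2s+\omega}\leq n$. Then $m^\omega/n\leq m^{-2s}$, and both quantities have the claimed order. When $\omega=3/4$ we also have $m\leq n$.

If $P\in\mathcal S_s$ and $H(\Omega_\infty,P)\geq(C+1)m^{-s}$, then $H^2(\Omega_m,P)\geq C^2m^\omega/n$. The test of Theorem \ref{th:marg} therefore gives both upper bounds.

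For the lower bounds, use the second construction above with $\alpha=0$ when $\omega=3/4$, and the first construction when $\omega=1/2$. In both, the null laws lie in $\Omega_\infty$, and the alternatives satisfy $H^2(\Omega_\infty,P)\geq H^2(\Omega_m,P)\geq cm^\omega/n$. It remains to check that these alternatives lie in $\mathcal S_s$.

In the second construction, replacing each light pair by $(\eps,\eps)$ gives $Q\in\Omega_\infty$ with $\|P-Q\|=\delta\leq m^{3/4}/n$, by \eqref{param} and \eqref{delta}. In the first, $H^2(U,P)\leq\gamma^2\leq\sqrt m/n$. In both cases $H(\Omega_\infty,P)\leq m^{-s}$. So the inequality defining $\mathcal S_s$ holds at every dyadic level $m'\leq m$.

At a dyadic level $m'>m$, the density of $P$ is constant on the cubes of the grid of side $1/m'$. Spreading the mass of each cube uniformly over it fixes $P$, maps $\Omega_{m'}$ into $\Omega_\infty$, and does not increase $H$. Hence $H(\Omega_\infty,P)=H(\Omega_{m'},P)$, and $P\in\mathcal S_s$.
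\end{proof}

\end{document}
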